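# Sparse differential association in two contingency tables: only triangle patterns survive a change of link

Claude

*Autonomous unpublished manuscript*

## Abstract

Two $I\times J$ tables can be compared by applying a link function to their cell probabilities and expanding the difference in orthogonal polynomial components. We ask when this difference is sparse whatever the link. There is a dichotomy. Either a fixed positive proportion of the components are nonzero under all but finitely many Box–Cox links, or the difference is a triangle pattern under every link, in which case it has fewer than $3\min(I,J)$ nonzero components. Nontrivial triangle patterns exist only when $|I-J|\le1$. In a square mobility table they describe upward mobility, downward mobility, immobility and their mirror images. The result follows from a structure theorem for matrices with boundedly many distinct entries, whose proof uses the distribution of primes.

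**Mathematics Subject Classification (2020).** 62H17, 33C45, 11C08

**Keywords.** Orthogonal polynomial scores, link function, sparsity, mobility tables, discrete Chebyshev polynomials

## 1. Introduction

Orthogonal polynomial scores split the association in an ordinal table into linear by linear, linear by quadratic and higher components; see [10]. Ghoreishi and Wu [7] define these components for a general link $\psi$ and estimate their differences between two tables by thresholding. The method rests on the assumption that the differences are sparse.

This assumption concerns the link as well as the two populations. Absence of interaction has long been known to depend on the scale [2], and Roth and Sant'Anna [12] characterize when the parallel trends assumption holds on every scale. We ask the corresponding question for sparsity: *which pairs of tables have a sparse differential association regardless of the link?* We have not found this question in the literature.

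It leads to the problem of counting the polynomial components of a matrix with few distinct entries. The closest results concern the degree of a vector with few values. Von zur Gathen and Roche [6] showed that a two-valued function on $\{0,\dots,n\}$ has degree $n-o(n)$, and Cohen, Shpilka and Tal [1] extended this to larger integer ranges. These theorems produce one nonzero component of high order. They do not bound the number of nonzero components, and they do not treat two-way arrays. We borrow from them the reduction of $p$th differences modulo a prime $p$. Our result is also similar in spirit to the structure theory of Boolean functions with small Fourier spectrum, but the polynomial scores are not group characters and the proof is different.

The contributions are as follows.

- We classify the matrices with boundedly many distinct entries and $o(IJ)$ nonzero polynomial components. The order $IJ$ is the largest possible, and there is no restriction on the shape of the table.
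- We deduce the dichotomy for links stated in the abstract.
- We show that, for a fixed link, level models for mobility tables are dense in the polynomial components, except for the triangle model and its mirror image.

Section 2 gives the definitions and Section 3 states the theorems. Section 4 applies them to mobility tables. The proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notations and definitions

Rows are indexed by $i=0,\dots,I-1$ and columns by $j=0,\dots,J-1$. Let $\mu_0,\dots,\mu_{I-1}$ and $\nu_0,\dots,\nu_{J-1}$ be the orthonormal polynomial scores on these equally spaced points, indexed by degree and with positive leading coefficients. For a real $I\times J$ matrix $M$, put
$$\theta_{kk'}(M)=\mu_k^{T}M\nu_{k'},\qquad \operatorname{supp}M=\{(k,k'):\theta_{kk'}(M)\ne0\}.$$
The number of nonzero association components is
$$s(M)=\#\{(k,k')\in\operatorname{supp}M:\ k,k'\ge1\}.$$
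Thus $s(M)=0$ exactly when $M$ is *additive*, that is, $M_{ij}=a_i+b_j$. The components of a vector are defined in the same way, and its *degree* is the index of its last nonzero component.

### 2.2. Differential association structure

Let $p_{ijt}>0$ be the cell probabilities of table $t=1,2$. For a link $\psi:(0,1)\to\mathbb R$, define
$$M^\psi_{ij}=\psi(p_{ij1})-\psi(p_{ij2}),\qquad d^\psi_{kk'}=\theta_{kk'}(M^\psi)\quad(k,k'\ge1).$$
These are the differential association parameters of [7]. The sparsity class $\mathcal U_0(T)$ of that paper is given by $s(M^\psi)\le T$. The Box–Cox links are $\psi_\lambda(x)=(x^\lambda-1)/\lambda$ for $\lambda\neq0$, and $\psi_0=\log$.

### 2.3. Triangle patterns

Let $U^-_{ij}=\mathbf 1\{j<i\}$ and $U^+_{ij}=\mathbf 1\{j>i\}$. The *mirror image* of a matrix is obtained by reversing the order of its columns. For $I\ge J$, the space $\mathcal T$ of *triangle patterns* is spanned by the additive matrices together with

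- $U^-$, $U^+$ and their mirror images, if $I=J$;
- $U^-$ and its mirror image, if $I=J+1$;
- nothing else, if $I\ge J+2$.

For $I<J$ we define $\mathcal T$ by transposition.

**Proposition 2.1.** *If $M\in\mathcal T$, then $\theta_{kk'}(M)=0$ whenever $k,k'\ge1$ and $|k-k'|>1$. Hence $s(M)<3\min(I,J)$.*

## 3. Theoretical results

### 3.1. Matrices with few distinct entries

**Theorem 3.1.** *For every positive integer $h$ there is $c_h>0$ with the following property. If $I,J\ge2$ and $M$ is a real $I\times J$ matrix with at most $h$ distinct entries, then*
$$M\in\mathcal T\qquad\text{or}\qquad s(M)\ge c_h\,IJ .$$

The values of the entries are unrestricted. Taking $M$ with two columns $(f,0)$ gives a one-way statement: a nonconstant vector $f$ of length $I\ge4$ with at most $h$ values has at least $2c_{h+1}I$ nonzero polynomial contrasts.

### 3.2. Sparsity under a change of link

**Theorem 3.2.** *There is an absolute constant $c>0$ such that every pair of positive $I\times J$ tables, $I,J\ge2$, satisfies at least one of the following.*

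*i) $M^\psi\in\mathcal T$ for every link $\psi$. In particular, $s(M^\psi)<3\min(I,J)$ for every $\psi$, and all $d^\psi_{kk'}$ vanish if $|I-J|\ge2$.*

*ii) $s(M^{\psi_\lambda})\ge cIJ$ for all real $\lambda$, with fewer than $4IJ$ exceptions.*

Thus a difference with fewer than $cIJ$ components for every $\lambda$ in an interval, however short, is a triangle pattern under every link. In case ii), for a nonexceptional link, the radius $T$ of the class $\mathcal U_0(T)$ must be of order $IJ$, so exact sparsity offers no reduction in order.

Both theorems concern exact zeros. They make no claim about the approximately sparse classes $\mathcal U_q$ of [7] with $q>0$. We have not computed the constants, so the results are informative for large tables only.

## 4. Application to mobility tables

Let $I=J$. Suppose each table has one cell probability below the diagonal, one on it and one above it. Then $M^\psi$ takes values $a,b,c$ on these three regions. It is a combination of a constant, the identity and $\operatorname{sgn}(i-j)$, so case i) holds. Comparing leading coefficients gives
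$$d^\psi_{kk}=b-\frac{a+c}{2},\qquad d^\psi_{k,k-1}=-d^\psi_{k-1,k}=\frac{a-c}{2}\sqrt{\frac{I^2-k^2}{4k^2-1}} .$$
This is the pattern of Goodman's triangles parameters [8], with a common diagonal effect.

More generally, the level models of Hauser [9] divide the cells into a few classes and give each class one interaction parameter. Suppose two tables differ, under some fixed link, by row effects, column effects and an $h$-level pattern. Theorem 3.1 shows that the pattern is in $\mathcal T$ or has at least $c_hIJ$ polynomial components. For example, $\mathbf 1\{i=j\}$ has $I-1$ components, whereas $\mathbf 1\{|i-j|=1\}$ has order $I^2$.

Under a single link, a difference can of course be very sparse. Take table 2 uniform and $p_{ij1}\propto\exp(\mu_1(i)\nu_1(j))$. The logarithmic link gives exactly one component. But the largest probability occupies two opposite corners, and the indicator of these two cells is not in $\mathcal T$ when $I,J\ge6$. This pair therefore falls under case ii).

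## Appendix

We first show that a small support must lie near the axes or near the diagonal $k=k'$ (Proposition A.6). Congruences then determine the matrix (Propositions A.7 and A.8).

Throughout, $\Delta$ is the forward difference and $\|\cdot\|$ is the Euclidean norm of a vector or matrix. "Large" means larger than a threshold depending on the constants already fixed. We use the following classical facts.

**(F1)** [13, §2.8] On $\{0,\dots,m-1\}$, the score of degree $k$ is proportional to the integer-valued polynomial $t_k(x)=\Delta^k\big[\binom xk\binom{x-m}k\big]$. It satisfies $t_k(0)\ne0$, $\Delta^kt_k=\binom{2k}k$ and
$$\|t_k\|^2=N_k(m)=\binom{2k}{k}\binom{m+k}{2k+1}=\frac{(m+k)!}{(2k+1)\,k!^2\,(m-k-1)!}.$$

**(F2)** A prime power dividing $\binom ab$ is at most $a$, and $\operatorname{lcm}(1,\dots,t)=e^{O(t)}$. The prime number theorem holds in reduced residue classes, uniformly for moduli $O(\log n)$ (Siegel–Walfisz; see [3]).

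**(F3)** (Schnirelmann; see [11, Ch. 7].) The equation $p_1+p_2=p_3+p_4$ has $O(n^3/\log^4n)$ solutions in primes up to $2n$. The same bound holds for $mp_1+m'p_2=mp_3+m'p_4$ with nonzero integers $m,m'$, by the Cauchy–Schwarz inequality applied to the exponential sums.

**(F4)** (Siegel's lemma.) A homogeneous system of $u$ linear equations in $v\ge2u$ unknowns, with integer coefficients bounded by $Y\ge1$, has a nonzero integer solution bounded by $vY$.

**(F5)** [5] A sequence of length at least $a+b$ with periods $a$ and $b$ has period $\gcd(a,b)$.

**Proof of Proposition 2.1.** Let $I\in\{J,J+1\}$. We have $(U^-g)(i)=\sum_{j<i}g(j)$ and $((U^-)^Tg)(j)=\sum_{i>j}g(i)$. Both maps raise the degree of a polynomial by at most one, so $\operatorname{supp}U^-\subset\{|k-k'|\le1\}$. For $I=J$, the matrix $U^+$ is the transpose of $U^-$. Mirroring multiplies $\theta_{kk'}$ by $(-1)^{k'}$. □

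### Integer multipliers

A *multiplier* is a linear map on $I\times J$ matrices that preserves integrality and multiplies each $\theta_{kk'}$ by a number $F(k,k')$. Its norm is $\max|F|$.

**Lemma A.1.** *For each $\gamma>0$ there is $\delta>0$ such that, for large $n$ and $I,J\le n$, the following hold with multipliers of norm at most $e^{\gamma n}$.*

*(a) For $w\le\delta n$, each of $\{k\le w\}$, $\{k'\le w\}$ and $\{|k-k'|\le w\}$ is the exact zero set of a multiplier.*

*(b) Any set of at most $\delta n$ values of $k$ is annihilated by a multiplier that depends only on $k$ and vanishes at no more than $\gamma n$ values. The same holds for $k'$.*

*(c) Any set of at most $\delta n^2$ pairs is annihilated by a multiplier with at most $\gamma n^2$ zeros.*

**Proof.** On vectors of length $I$, let $B_a=(\Delta^a)^TW_a\Delta^a$, where $W_a$ is multiplication by $\binom{x+a}a\binom{I-1-x}a$. This is a symmetric integer matrix, taken to be zero for $a\ge I$. The weight vanishes at $-a,\dots,-1$ and at $I-a,\dots,I-1$, so summation by parts has no boundary terms. Hence $B_a$ does not raise the degree, and the scores are its eigenvectors. With $\kappa_k=k(k+1)$, comparison of leading coefficients gives the eigenvalues
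$$b_a(k)=\binom{2a}a\binom{k+a}{2a}=\frac1{a!^2}\prod_{l<a}(\kappa_k-\kappa_l).$$

For (a), we may assume that $w$ is an integer. The first two sets are the zero sets of $b_{w+1}(k)$ and $b_{w+1}(k')$. The third is the zero set of
$$F(k,k')=\binom{k-k'+w}{2w+1}\binom{k+k'+1+w}{2w+1}.$$
This integer-valued polynomial is invariant under $k\mapsto-1-k$ and under $k'\mapsto-1-k'$. It is therefore a polynomial of degree $2w+1$ in each of $\kappa_k,\kappa_{k'}$. Since $\binom{k+a}{2a}$ vanishes for $0\le k<a$ and equals $1$ at $k=a$, it follows that $F$ is an integer combination of the products $\binom{k+a}{2a}\binom{k'+b}{2b}$ with $a,b\le2w+1$. By (F2), $\operatorname{lcm}(1,\dots,4w+2)^2F$ is a multiplier.

For (b), use (F4) to find a nonzero integer combination of $b_0,\dots,b_m$, with $m=\lceil2\delta n\rceil$, that vanishes on the given set. It has at most $m$ zeros. For (c), do the same with the products $b_a(k)b_b(k')$, where $a,b\le m=\lceil2\sqrt\delta\,n\rceil$. There are at most $2mn$ zeros.

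All these norms are $\exp\{O(m\log(en/m))\}$, with $m=w+1$ in (a). This is at most $e^{\gamma n}$ for small $\delta$. □

We write $L=B_1$. It is tridiagonal, with eigenvalues $\kappa_k$.

**Lemma A.2.** *Let $V$ be the real span of at most $h$ integer vectors with entries bounded by $Y\ge1$. Let $T$ be an integer matrix with absolute row sums at most $Y$. Then $V\cap\ker T$ is spanned by integer vectors with entries bounded by $h\cdot h!\,Y^{2h+1}$.*

**Proof.** The coefficients of an element of $V\cap\ker T$ solve a system with integer entries bounded by $Y^2$. Apply Cramer's rule. □

### The shape of a small support

Given $I,J\le n$, define
$$Z_\varepsilon=\begin{cases}\{|k-k'|\le\varepsilon n\}&\text{if }|I-J|\le\varepsilon n,\\ \{k\le\varepsilon n,\ k'\le\varepsilon n\}&\text{otherwise.}\end{cases}$$
A *line* is a set of pairs $(k,k')$ with one coordinate fixed. The next lemma uses large prime factors of factorials, as in the study of square products of factorials [4].

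**Lemma A.3.** *For each $\varepsilon>0$ there is $\gamma>0$ such that, for large $n$ and $(k,k')\notin Z_\varepsilon$, the squarefree part of $N_k(I)N_{k'}(J)$ exceeds $e^{\gamma n}$.*

**Proof.** Suppose it does not. Arrange $I+k$, $I-k-1$, $J+k'$, $J-k'-1$ as $a_1\ge a_2\ge a_3\ge a_4$. By (F1), the squarefree part of $a_1!a_2!a_3!a_4!$ is at most $4n^2e^{\gamma n}$. Every prime in $(\max(a_2,a_1/2),a_1]$ divides this product exactly once. The prime number theorem gives $t=a_1-a_2\le3\gamma n$.

The squarefree part of $a_1!/a_2!=t!\binom{a_1}t$ is at most $e^{O(t)}\binom{2n}t$. Hence that of $a_3!a_4!$ is at most $\exp\{O(\gamma\log(1/\gamma))n\}$, and the same argument bounds $a_3-a_4$. For small $\gamma$, both differences are at most $\varepsilon n$.

The three ways of pairing the four numbers give, respectively, $k,k'\le\varepsilon n$; or $|I-J|,|k-k'|\le\varepsilon n$; or $k+k'+1\le\varepsilon n$. In each case $(k,k')\in Z_\varepsilon$. □

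**Proposition A.4.** *For each $\varepsilon>0$ there is $c=c(\varepsilon)>0$ such that the following holds for large $n$ and $1\le I,J\le n$. If $A$ is an integer matrix with $\|A\|\le e^{cn}$ and $\operatorname{supp}A\not\subset Z_\varepsilon$, then some line contains at least $cn$ points of $\operatorname{supp}A$.*

**Proof.** Write $S=\operatorname{supp}A$. Take $(k,k')\in S\setminus Z_\varepsilon$ and put $\theta=\theta_{kk'}(A)$.

*Step 1: many primes link $(k,k')$ to other points of $S$.* Let $l\ne k$ run over the indices with $(l,k')\in S$, and let $l'\ne k'$ run over those with $(k,l')\in S$. Put
$$A'=\prod_l(L-\kappa_l)\;A\;\prod_{l'}(L-\kappa_{l'}),\qquad g=\prod_l(\kappa_k-\kappa_l)\prod_{l'}(\kappa_{k'}-\kappa_{l'}),$$
with $L$ of the appropriate size on each side. Then $A'\nu_{k'}=g\theta\mu_k$ and $A'^T\mu_k=g\theta\nu_{k'}$. So $g^2\theta^2$ is an eigenvalue of the integer matrix $A'A'^T$. It is rational, because
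$$\theta^2=\frac{(t_k^TAt_{k'})^2}{N_k(I)N_{k'}(J)},$$
and therefore it is an integer.

Consequently, a prime not dividing $g$ has nonnegative exponent in $\theta^2$. This exponent is positive if the prime divides the squarefree part of $N_k(I)N_{k'}(J)$. A prime dividing $g$ is at most $2n$, since $\kappa_k-\kappa_l=(k-l)(k+l+1)$. By (F2), it contributes a factor at least $(2n)^{-4}$ to $\theta^2$. If $g$ has $r$ distinct prime factors, Lemma A.3 gives
$$e^{2cn}\ge\theta^2\ge e^{\gamma n}(2n)^{-5r}.$$
For $c\le\gamma/4$, we obtain $r\ge\gamma n/(11\log n)$.

*Step 2: one move.* For each prime $p\mid g$, we reach another point of $S$ by replacing one coordinate $x$ of $(k,k')$ by $x+mp$ or by $-1-x+mp$, where $m\ne0$. Discard the primes below $\eta n$, for a small fixed $\eta$. Then $|m|\le2/\eta$.

The *type* of a move consists of the coordinate, the choice between the two formulas, and $m$. There are boundedly many types, so $\gg n/\log n$ primes have the same type. Among these, the primes leading into $Z_{\varepsilon'}$ lie in an interval of length at most $2\varepsilon'n$. They number at most $3\varepsilon'n/\log n$. For small $\varepsilon'=\varepsilon'(\varepsilon)$, we therefore have $\gg n/\log n$ moves of one type into $S\setminus Z_{\varepsilon'}$.

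*Step 3: four moves.* Apply Steps 1 and 2 four times, decreasing $\varepsilon$ and $c$ as needed. We obtain $\gg(n/\log n)^4$ quadruples of primes describing paths in $S$ from $(k,k')$, all with the same sequence of types.

Suppose two consecutive moves change the same coordinate. Fix the other two primes so that $\gg(n/\log n)^2$ pairs $(p,p')$ remain. The points reached after these two moves lie on one line, at positions $\text{const}+mp+m'p'$ with fixed $m,m'\neq0$. By (F3) and the Cauchy–Schwarz inequality, $\gg n$ of them are distinct.

Otherwise the moves alternate, and each coordinate of the endpoint has this form in its own pair of primes. The same argument gives $\gg n^2$ distinct endpoints, so again some line contains $\gg n$ points. □

For $J=1$, the proposition says:

$(*)$ An integer vector of length at most $n$, with norm at most $e^{cn}$ and fewer than $cn$ nonzero components, has degree at most $\varepsilon n$.

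**Corollary A.5.** *For each $h$ and $\varepsilon>0$ there is $c=c(h,\varepsilon)>0$ such that the following holds for large $n$. If $f\in\mathbb R^n$ is a real combination of $h$ integer vectors with entries bounded by $e^{cn}$, and $f$ has at most $cn$ nonzero components, then $\deg f\le\varepsilon n$.*

**Proof.** Annihilate $f$ by a multiplier from Lemma A.1(b), with $\gamma$ small. By Lemma A.2, $f$ is a combination of integer vectors in its kernel to which $(*)$ applies. □

**Proposition A.6.** *For each $\varepsilon>0$ there is $\gamma>0$ such that the following holds for large $n$ and $I,J\le n$. If $A$ is an integer matrix with $\|A\|\le e^{\gamma n}$ and $|\operatorname{supp}A|\le\gamma n^2$, then*
$$\operatorname{supp}A\subset\{\min(k,k')\le\varepsilon n\}\cup\{|k-k'|\le\varepsilon n\}.\tag{A.1}$$
*The second set can be omitted if $|I-J|>\varepsilon n$.*

**Proof.** Put $\varepsilon_0=\varepsilon$ and $c_0=c(\varepsilon_0)$. For $r=1,2$, choose $\varepsilon_r\le\varepsilon_{r-1}$ so that the multipliers of Lemma A.1(a) with $w\le\varepsilon_rn$ have norm at most $e^{c_{r-1}n/3}$. Then put $c_r=\min(c_{r-1},c(\varepsilon_r))$. Finally, take $\gamma\le c_2/3$ sufficiently small.

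In each direction, at most $\gamma n/c_2$ lines contain $c_2n$ or more points of $\operatorname{supp}A$. Lemma A.1(b) gives multipliers $G(k)$ and $G'(k')$ that annihilate these lines. Their norms are at most $e^{c_2n/3}$, and their zero sets $R,R'$ have fewer than $c_2n$ elements. By Proposition A.4, $\operatorname{supp}(GG'A)\subset Z_{\varepsilon_2}$.

Let $F$ be the multiplier with zero set $\{|k-k'|\le\varepsilon_2n\}$ if $|I-J|\le\varepsilon_2n$, and with zero set $\{k\le\varepsilon_2n\}$ otherwise. Every point of $\operatorname{supp}(FA)$ has $k\in R$ or $k'\in R'$. The rows of $GFA$ thus have components only in $R'$. By $(*)$, they have degree at most $\varepsilon_1n$.

Let $F'$ have zero set $\{k'\le\varepsilon_1n\}$. It follows that the columns of $F'FA$ have components only in $R$. By $(*)$, they have degree at most $\varepsilon_0n$. Hence every point of $\operatorname{supp}A$ is a zero of $F$, is a zero of $F'$, or has $k\le\varepsilon_0n$. □

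### From the support to the matrix

Let $M$ be an integer matrix with at most $h$ distinct entries, bounded by $e^{\gamma n}$. Call a prime *good* if it divides no nonzero signed sum of at most 16 entries. There are $O_h(1)$ such sums, so all but $O_h(\gamma n/\log n)$ primes above $n/4$ are good.

**Proposition A.7.** *Let $\varepsilon$ be small in terms of $h$, let $I$ be large, and let $2\le J\le I$. A real matrix $M$ with at most $h$ distinct entries and $\operatorname{supp}M\subset\{k\le\varepsilon I\}\cup\{k'\le\varepsilon J\}$ is additive.*

**Proof.** Put $w=\lfloor\varepsilon I\rfloor$ and $w'=\lfloor\varepsilon J\rfloor$. The support condition is equivalent to $\Delta_i^{w+1}\Delta_j^{w'+1}M=0$. Applying Lemma A.2 to the indicators of the level sets, we may assume that $M$ is an integer matrix with entries bounded by $e^{O_h(\varepsilon)I}$. There are then two good primes in $(I/4,I/2)$.

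For either prime $p$, the vector $u(j)=M_{i+p,j}-M_{ij}$ is congruent modulo $p$ to $\Delta_i^pM_{ij}$. The latter is an integer-valued polynomial in $j$ of degree at most $w'<p$. Now $u$ takes some value at least $J/(4h^2)>w'$ times on the first $\min(J,p)$ points. So $u$ is constant modulo $p$, and hence constant because $p$ is good.

Each column of $\Delta_jM$ therefore has both primes as periods, and is constant by (F5). □

**Proposition A.8.** *Let $\varepsilon$ be small in terms of $h$, let $n=I$ be large, and let $0\le I-J\le\varepsilon n$. If an integer matrix $M$ has at most $h$ distinct entries, bounded by $e^{\varepsilon n}$, and satisfies (A.1), then $M\in\mathcal T$.*

**Proof.** Put $w=\lfloor\varepsilon n\rfloor$. For $0<i<I$ and $0<j<J$, let
$$D(i,j)=M_{ij}-M_{i-1,j}-M_{i,j-1}+M_{i-1,j-1}.$$
Sums of $D$ over rectangles take at most $h^4$ values. In particular, if a stretch of a row or column of $D$ has period 2 and length $\gg n$, then consecutive terms are negatives of each other. Steps 1–3 also apply after reversing either index or transposing. We write $p\approx\alpha n$ for a good prime within $0.001n$ of $\alpha n$.

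*Step 1: folding modulo a prime.* Let $p$ be a good prime with $p\approx0.3n$ or $0.51n\le p\le0.99n$. We claim that
$$\sum_{j\equiv r\ (\mathrm{mod}\ p)}\{D(i+p,j)-D(i,j)\}=0\qquad(0<i<I-p,\quad r\not\equiv0,J).\tag{A.2}$$

Fix $0\le i<I-p$, and let $u(j)=M_{i+p,j}-M_{ij}$ and $v(j)=\Delta_i^pM_{ij}$. Then $u\equiv v\pmod p$. By (A.1), the components of $v$ have degree at most $w$ or at least $p-w$.

Let $\pi$ be the projection of $v$ onto degrees at most $w$. The distance from $J$ to $p\mathbb Z$ is at least $0.005n$, so $p\nmid N_{k'}(J)$ for $k'\le w$. Thus the polynomial $\pi$ can be reduced modulo $p$.

The vector $v-\pi$ is orthogonal to all polynomials of degree less than $p-w$. Its sums over residue classes therefore form a function on $\mathbb F_p$ orthogonal to $1,r,\dots,r^{p-w-1}$. Such a function is a polynomial of degree less than $w$.

Let $b=J\bmod p$. The number of indices $j\equiv r$ is constant for $r\in[0,b)$, and also for $r\in[b,p)$. On each of these intervals, $\bar u(r)=\sum_{j\equiv r}u(j)$ is therefore congruent to a polynomial of degree at most $w$. Each interval has length at least $0.005n$, and $\bar u$ takes $O_h(1)$ values. Hence $\bar u$ is constant modulo $p$ on each interval. A residue class has at most four indices and $p$ is good, so $\bar u$ is constant on each interval. Differencing in $r$ and $i$ proves (A.2).

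For $p\ge0.51n$, a class has at most two indices. Classes with one index give
$$D(i+p,j)=D(i,j)\qquad(J-p<j<p).\tag{A.3}$$
For classes with two indices, add and subtract (A.2) and its transpose. Whenever the cells exist, this gives
$$D(i+p,j+p)=D(i,j),\qquad D(i+p,j)=D(i,j+p).\tag{A.4}$$

*Step 2: period 2.* Consider a window $[P-0.001n,P]\subset[0.51n,0.99n]$. At least 90% of its primes are good. The gcd of their differences is even and $O(\log n)$, so it equals 2 by (F2).

Suppose a sequence of length $\ell\ge P+0.003n$ has all these primes as periods. Its first $\lfloor\ell-P\rfloor$ terms have all their differences as periods, and so have period 2 by (F5). Applying this to (A.4), with $P=0.511n$, gives
$$D(i+2,j+2)=D(i,j)\qquad(i,j\le0.48n).\tag{A.5}$$

Define the *top region* by
$$i\le\min(j,J-j,0.45n)-0.02n,$$
and define the bottom, left and right regions symmetrically. Apply the same argument to (A.3), with $P=1.002n-\min(j,J-j,0.45n)$. We find that $D$ alternates in sign with $i$ in the top and bottom regions. Likewise, it alternates with $j$ in the left and right regions.

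*Step 3: $D$ vanishes in the four regions.* In the top region, for $j+2\le0.45n$, we have $D(1,j+2)=D(3,j+2)=D(1,j)$. The mirrored statement also holds.

To cover the central columns, take $q\approx0.3n$ and $0.43n\le j\le0.57n$. The class of $j$ is $\{j-q,j,j+q\}$. Since $q$ is odd, $D(1+q,j)=-D(1,j)$, and (A.2) becomes
$$2D(1,j)=\sum_\pm\{D(1+q,j\pm q)-D(1,j\pm q)\}.$$
The cells $(1+q,j\pm q)$ lie in the side regions, and the cells $(1,j\pm q)$ have just been treated. So the right side has period 2 in $j$. The three ranges of $j$ overlap, and it follows that $D=\beta_T(-1)^{i+j}$ throughout the top region. The other regions similarly have constants $\beta_B,\beta_L,\beta_R$.

Take $p\approx0.6n$. The first identity in (A.4), near $(0.1n,0.3n)$, gives $\beta_T=\beta_R$. The second, near $(0.3n,0.3n)$, gives $\beta_R=\beta_B$. But (A.3), near $(0.3n,0.5n)$, gives $\beta_B=-\beta_T$. These constants are therefore zero, and so is $\beta_L$ by symmetry.

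*Step 4: the corners.* Take $q\approx0.3n$, $i=\lfloor0.14n\rfloor$ and $|j-i|\le0.02n$. The class of $j$ is $\{j,j+q,j+2q\}$. Four of the six terms in (A.2) vanish by Step 3, leaving $D(i+q,j+q)=D(i,j)$. Since $q$ is odd, (A.5) now yields a function $f$ with
$$D(i,j)=f(j-i)\qquad(i,j\le0.48n,\quad|j-i|\le0.02n).$$

Take $p\approx0.6n$ and $|e|\le0.02n$. If $e\ge J-I+2$, apply (A.3) with $i=I-1-p$ and $j=i+e$. It gives $f(e)=D(I-1,j)=0$.

If $e\le-2$, apply (A.3) with $i=1$ and $j=1+p+e$. It gives $D(1+p,j)=D(1,j)=0$. By (A.4) with a prime $p'\approx0.55n$, this entry also equals $f(e)$.

Hence $f$ is supported on $-1\le e\le J-I+1$. Also $\sum_ef(e)=0$, since otherwise the sums over rectangles in the top left corner would take $\gg n$ values.

The profile $f$ of $U^-$ is $1$ at $e=-1$ and $-1$ at $e=0$. That of $U^+$ is $1$ at $e=1$ and $-1$ at $e=0$. Thus the possible profiles are exactly those of the combinations of $U^\pm$ allowed in Section 2.3. The mirror images account for the top right corner.

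*Step 5: conclusion.* By Steps 3 and 4, we can subtract an element of $\mathcal T$ from $M$ to obtain a matrix $M'$ whose first $\lfloor0.01n\rfloor$ rows vanish. Taking the additive part from the first row and column ensures that $M'$ has $O_h(1)$ distinct entries. It still satisfies (A.1).

For $k'>w$, the vector $z=M'\nu_{k'}$ has at most $3w+2$ nonzero components. Since $L$ is tridiagonal,
$$0=(L^az)(0)=\sum_k\kappa_k^a\,\mu_k(0)\,\mu_k^Tz\qquad(0\le a<3w+2).$$
This is a Vandermonde system and $\mu_k(0)\ne0$, so $z=0$. Every row of $M'$ thus has degree at most $w$. Having $O_h(1)$ values, it is constant. Hence $M\in\mathcal T$. □

### Proofs of the theorems

**Proof of Theorem 3.1.** Assume $I\ge J$ and $s(M)<cIJ$, where $c$ is sufficiently small in terms of $h$. For bounded $I$ this forces $s(M)=0$, so let $I$ be large. Write $M=\sum_av_aE_a$, where the $E_a$ are the indicators of the level sets. Fix $\varepsilon$ as in Propositions A.7 and A.8.

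*Case 1: $I\ge KJ$, for a large constant $K$ chosen below.* Let $c'=c(h,\varepsilon)$ and let $n_1$ be the threshold in Corollary A.5. Enlarging $n_1$, choose $\eta\in(0,\varepsilon]$ so that $2^{\eta J+1}\le e^{c'J}$ and $c'J\ge2$ for $J\ge n_1$.

Each vector $f_{k'}=Mt_{k'}$ is a combination of $h$ integer vectors with entries bounded by $8^J$. Suppose its degree $d$ satisfies $\eta J<d\le I/2$. Lemma A.2, applied to $\Delta^{d+1}$, gives an integer vector $f$ of degree exactly $d$ with entries bounded by $e^{O_h(d+J)}$. Since $\Delta^df$ is a nonzero integer constant, (F1) gives
$$I\,e^{O_h(d+J)}\ge\|f\|^2\ge N_d(I)\Big/\binom{2d}d^2\ge I\Big(\frac I{12d}\Big)^{2d}.$$
Thus there is $\varepsilon'=\varepsilon'(h,\eta)>0$ such that $\deg f_{k'}\le\varepsilon'I$ implies $\deg f_{k'}\le\eta J$.

Put $c''=c(h,\varepsilon')$ and choose $K\ge1$ with $8^{1/K}\le e^{c''}$. Call $k'\ge1$ *heavy* if $f_{k'}$ has more than $c''I$ nonzero components. There are fewer than $2cJ/c''$ heavy indices. For all other $k'\ge1$, Corollary A.5 and the preceding paragraph give $\deg f_{k'}\le\eta J$.

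The rows of $\Delta_i^{\lfloor\eta J\rfloor+1}M$ therefore have components only at $0$ and at heavy indices. If $J\ge n_1$, they have degree at most $\varepsilon J$ by Corollary A.5. If $J<n_1$, there are no heavy indices when $c$ is small. In both cases Proposition A.7 shows that $M$ is additive.

*Case 2: $I<KJ$.* Put $n=I$, and let $\gamma\le\varepsilon$ be given by Proposition A.6 for $\varepsilon/K$. We have $|\operatorname{supp}M|\le cn^2+2n$. Annihilate $M$ by a multiplier from Lemma A.1(c), and apply Lemma A.2 to the span of the $E_a$. For small $c$, this expresses $M$ as a combination of integer matrices $A$, each with at most $h$ distinct entries, $\|A\|\le e^{\gamma n}$ and $|\operatorname{supp}A|\le\gamma n^2$.

Proposition A.6 applies to each $A$. If $I-J>\varepsilon n/K$, then $A$ is additive by Proposition A.7. Otherwise $A\in\mathcal T$ by Proposition A.8. Since $\mathcal T$ is a linear space, $M\in\mathcal T$. □

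**Proof of Theorem 3.2.** Let $v_1,\dots,v_R$, with $R\le2IJ$, be the distinct cell probabilities in the two tables. Define
$$(E_r)_{ij}=\mathbf 1\{p_{ij1}=v_r\}-\mathbf 1\{p_{ij2}=v_r\}.$$
Then $\sum_rE_r=0$ and $M^\psi=\sum_r\psi(v_r)E_r$. If every $E_r$ lies in $\mathcal T$, then i) holds.

Otherwise, Theorem 3.1 with $h=3$ shows that some $E_r$ has a set $S$ of at least $c_3IJ$ nonzero association components. For $(k,k')\in S$, the function
$$\lambda\,d^{\psi_\lambda}_{kk'}=\sum_r\theta_{kk'}(E_r)\,v_r^\lambda$$
is a nonzero exponential sum with at most $R$ terms. By Rolle's theorem, it has at most $R-1$ real zeros, counted with multiplicity. Hence $d^{\psi_\lambda}_{kk'}$ vanishes for at most $R-2$ values of $\lambda$.

By double counting, there are at most $2(R-2)<4IJ$ values of $\lambda$ at which more than half of the components in $S$ vanish. Thus ii) holds with $c=c_3/2$. □
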